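# Compatible Linear Quantile Regressions: A Classification of Smooth Laws with Finite Mean, with an Application to Marginal Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we find all joint distributions in which every coordinate has linear conditional quantiles, at every level, given the other coordinates. We assume a finite mean and a positive, continuously differentiable density on an open convex set. The coefficient functions are unrestricted. First, for two variables, we prove an identity that links the two quantile slopes through the Stein kernels of the marginal laws. A dependent pair must then be normal, be of Dirichlet type, or belong to an explicit family whose quantile lines are tangent to a conic. Second, in any dimension, the law splits into independent blocks: single variables, normal vectors, sums and ratios of gamma variables arranged on a forest, and conic pairs. Hence the regressions on all subsets of the variables are linear as well. Finally, under the same assumptions and with bounded covariates, the joint conditional quantile of a response is exactly an affine combination of its marginal conditional quantiles.

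**Keywords** Compatibility, conditional specification, model averaging, quantile regression, Stein kernel

**MR(2010) Subject Classification** 62E10, 62H05, 62J05

## 1 Introduction

Linear quantile regression ([12]) is a standard tool for heterogeneous and high-dimensional data. Its appeal is that the coefficients are free functions of the quantile level. A covariate may act only in one tail, or in opposite directions in the two tails ([23]). For a single regression, the only constraint is that the quantile planes do not cross, and this leaves an infinite-dimensional model ([25]).

Many procedures apply several such regressions to the same data. Following [16], Guo et al. [8] forecast a joint conditional quantile by a weighted average of marginal conditional quantiles. Given an exposure variable, each marginal quantile is assumed to be linear in its covariate, and their proofs treat the average as the joint quantile. The method of [17] averages linear quantile regressions on different subsets of covariates. Quantile graphical models ([1, 4]) regress each variable on all the others. A basic question lies behind these methods: which joint distributions make all the linear quantile regressions correct at once?

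For conditional laws in exponential families, such compatibility questions are well understood; see [2, 5, 24]. Linear conditional means for counts are studied in [18]. For quantiles, the closest results fix the form of the dependence in advance. Constant slopes in both directions lead to the normal law, by the Darmois–Skitovich theorem ([10]). Narumi [21] studied bivariate densities with location–scale conditional laws. The theorems of [6, 7, 15, 19] characterize the laws for which a given transformation preserves independence, and [14] classifies such transformations within a prescribed additive form. In our problem two intercept functions and two slope functions are unknown even for a pair of variables, as are both marginal laws. We know of no earlier solution in any dimension.

We solve the problem for laws with a finite mean and a positive $C^1$ density on an open convex set. The paper makes three contributions. First, we classify the bivariate solutions. Besides the classical laws there is a family whose conditional laws are not location–scale. Second, we classify the solutions in every dimension, assuming only that each variable has linear quantiles given all the others. Every dependent block turns out to be parametric, and linearity passes to all submodels. Finally, we show that marginal model averaging is exact in this class when the covariates are bounded. Our hypothesis lets every variable serve as the response, at every level, so it is stronger than the one in [8].

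Section 2 treats two variables, and Section 3 treats arbitrary dimension. Examples are given in Section 4 and the application to model averaging in Section 5. Section 6 concludes. All proofs are in the Appendix.

## 2 Marginal Quantile Models That Are Linear in Both Directions

Let $\mathbf X=(X_1,\ldots,X_d)^T$ with $d\ge2$, and let $X_{-i}$ be $\mathbf X$ without its $i$th coordinate. We use the following conditions.

- **(C1)** $\mathbf X$ has a density $f$ that is positive and continuously differentiable on an open convex set $D$, and zero outside $D$.
- **(C2)** $E|X_i|<\infty$ for every $i$.
- **(C3)** For every $i$ and every $\tau\in(0,1)$, there are constants such that
$$Q_\tau(X_i\mid X_{-i})=a_i(\tau)+\sum_{j\ne i}b_{ij}(\tau)X_j\quad\text{a.s.}$$

Condition (C1) allows the density to vanish or to be unbounded at the boundary. Condition (C2) is automatic for bounded variables. Condition (C3) imposes no regularity in $\tau$. All three are preserved by permutations and by nonsingular affine changes of single coordinates. Laws related in this way are called *equivalent*.

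In this section $d=2$, and we write (C3) as
$$Q_\tau(Y\mid X)=a(\tau)+\beta(\tau)X,\qquad Q_\sigma(X\mid Y)=c(\sigma)+\gamma(\sigma)Y.\tag{2.1}$$

### 2.1 Gamma Pairs and Conic Laws

Throughout, $G_0,G_1,\ldots$ are independent gamma variables with unit scale and shapes $\alpha_0,\alpha_1,\ldots>0$. When $G_0$ stands alone in a denominator we require $\alpha_0>1$. The laws in Table 1 are called *gamma pairs*. Their conditional laws follow from the independence of the sum and the ratio of two gamma variables.

| $(X,Y)$ | $Y$ given $X$ | $X$ given $Y$ |
|---|---|---|
| $(G_1+G_2,\,G_1)/(G_0+G_1+G_2)$ | $X\cdot$ beta | $Y+(1-Y)\cdot$ beta |
| $(G_1+G_2,\,G_1)$ | $X\cdot$ beta | $Y+$ gamma |
| $(G_1+G_2,\,G_1)/G_0$ | $X\cdot$ beta | $Y+(1+Y)\cdot$ beta prime |
| $(G_1,\,G_2)/G_0$ | $(1+X)\cdot$ beta prime | $(1+Y)\cdot$ beta prime |
| $(1,\,G_1)/G_0$ | $X\cdot$ gamma | $(1+Y)\cdot$ inverse gamma |

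Table 1 The gamma pairs

For the second family, take $\kappa\in\mathbb R$, $\lambda_i\ge0$ and $m_i>0$ with $\kappa m_i+\lambda_i>0$, for $i=1,2$. Put
$$v_i(t)=t(\kappa t+\lambda_i),\qquad I_i=\{t>0:v_i(t)>0\},$$
and let $f_i$ be the probability density on $I_i$ that solves
$$(v_if_i)'(t)=(m_i-t)f_i(t).\tag{2.2}$$
It has mean $m_i$. Up to scale, it is

- beta with shapes $m_i/\lambda_i$ and $1/|\kappa|-m_i/\lambda_i$, if $\kappa<0$;
- gamma with shape $m_i/\lambda_i$, if $\kappa=0$;
- beta prime with shapes $m_i/\lambda_i$ and $1+1/\kappa$, if $\kappa>0$ and $\lambda_i>0$;
- inverse gamma with shape $1+1/\kappa$, if $\kappa>0$ and $\lambda_i=0$.

For $\theta>0$, let $(C,A)$ have density proportional to
$$f_1(c)f_2(a)(1-\theta\kappa ac)^{1/\kappa}\quad\text{on }\{\theta\kappa ac<1\},\tag{2.3}$$
where the last factor means $\exp(-\theta ac)$ if $\kappa=0$. Define
$$X=\frac{C(1+\theta\lambda_1A)}{1-\theta\kappa AC},\qquad Y=\frac{A(1+\theta\lambda_2C)}{1-\theta\kappa AC}.\tag{2.4}$$
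Lemma 6.2 shows that $(X,Y)$ has marginal densities $f_1,f_2$ and satisfies (2.1). The intercepts $a$ and $c$ are the quantile functions of $A$ and $C$, and the slopes are
$$\beta=\frac{\theta v_2(a)}{1+\theta\lambda_1a},\qquad \gamma=\frac{\theta v_1(c)}{1+\theta\lambda_2c}.\tag{2.5}$$
If $\kappa\ne\theta\lambda_1\lambda_2$, we call this a *conic law*, because both families of quantile lines are tangent to one nondegenerate conic.

The construction works because $X$ is independent of $A$ and $Y$ is independent of $C$. Such independence relations are known in other variables. For $\kappa>0$ they are of Matsumoto–Yor type ([14, 20]), and for $\kappa=0$ they appear in [9]. For $\kappa<0$ they come from a Dirichlet $2\times2$ table with a fixed odds ratio (compare [7]).

### 2.2 Balance Identity and Bivariate Classification

For a general pair with marginal densities $f_1,f_2$, let
$$v_1(x)=\frac{E\{(X-EX)\mathbf 1(X>x)\}}{f_1(x)}$$
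be the Stein kernel of $X$ ([22]), and define $v_2$ from $Y$ in the same way. This agrees with the notation of (2.2). Exactly one line of each family in (2.1) passes through each point of $D$. We may therefore regard $a,\beta,c,\gamma$ as functions on $D$.

**Proposition 2.1** *Under (C1)–(C3) with $d=2$,*
$$v_1(x)\,\beta(x,y)=v_2(y)\,\gamma(x,y)\qquad\text{for all }(x,y)\in D.\tag{2.6}$$

The two least squares slopes satisfy the same relation with variances in place of Stein kernels. For quantile slopes it holds at every point. We prove it by showing that the difference of the two sides solves a second-order equation to which an $L^1$ maximum principle applies. The identity then determines the law.

**Theorem 2.2** *Assume (C1) and (C2) with $d=2$, and suppose that $X$ and $Y$ are not independent. Then (C3) holds if and only if $(X,Y)$ is equivalent to a bivariate normal vector, a gamma pair, or a conic law. In each case $\beta$ and $\gamma$ have no zeros and have the same sign.*

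## 3 Joint Quantile Models in Arbitrary Dimension

### 3.1 Gamma Forest Laws

Take a rooted forest with nodes $1,\ldots,n$. Let $S_k$ be the sum of $G_l$ over $k$ and all its descendants. A *gamma forest law* is the law of one of the following vectors.

- **(F1)** $(S_1,\ldots,S_n)/(G_0+G_1+\cdots+G_n)$.
- **(F2)** $(S_1,\ldots,S_n)$.
- **(F3)** $(S_1,\ldots,S_n)/G_0$.
- **(F4)** $(1,S_1,\ldots,S_n)/G_0$.

For a forest without edges, (F1) and (F3) are the Dirichlet and inverted Dirichlet laws. For a path with all shapes equal to one, (F1) gives the uniform order statistics. Every gamma pair is a gamma forest law.

### 3.2 Classification Theory

The following theorem is the main result.

**Theorem 3.1** *Assume (C1) and (C2). For every $d\ge2$, the following statements are equivalent.*

*(i) Condition (C3) holds.*

*(ii) For every $i$, every set $S$ not containing $i$, and every $\tau$, the quantile $Q_\tau(X_i\mid X_j,\ j\in S)$ is an affine function of $(X_j)_{j\in S}$.*

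*(iii) The coordinates split into independent blocks. Each block is a single variable, or is equivalent to a normal vector, a gamma forest law, or a two-dimensional conic law.*

**Corollary 3.2** *Assume (C1)–(C3).*

*(i) In every regression in Theorem 3.1(ii), each slope is zero at all levels, positive at all levels, or negative at all levels. It is zero exactly when the two variables are conditionally independent given the other regressors.*

*(ii) Unless $X_i$ belongs to a conic pair, we have $X_i=\mu_i(X_{-i})+\sigma_i(X_{-i})\varepsilon_i$, with $\mu_i,\sigma_i$ affine and $\varepsilon_i$ independent of $X_{-i}$. If $X_i$ depends on $X_{-i}$, then $\varepsilon_i$ can be taken to be normal, beta, beta prime, gamma or inverse gamma.*

**Remark 3.3** Under (C1) and (C2), a correctly specified linear quantile graphical model therefore has the same graph at every level. It cannot contain an effect confined to one tail, or a pure scale effect with zero slope at the median. For a related classification, of exponential families rather than of regressions, see [3].

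## 4 Examples

**Example 4.1** Suppose that both marginal laws are uniform on $(0,1)$. No gamma pair has two uniform marginals, so we take $\kappa=-1/2$ and $\lambda_i=m_i=1/2$ in (2.3). With $\rho=1+\theta/2$, the density of $A$ is proportional to $1/\{1+(\rho-1)a\}$. Hence
$$Q_\tau(Y\mid X=x)=(1-x)\,\frac{\rho^{\tau}-1}{\rho-1}+x\,\frac{\rho^{-\tau}-1}{\rho^{-1}-1},\tag{4.1}$$
and the same formula holds with $X$ and $Y$ exchanged. Reflecting $X$ replaces $\rho$ by $1/\rho$, and the limit $\rho\to1$ is independence. By Theorem 2.2, these are the only copulas satisfying (C1) whose quantile regressions are linear in both directions. They also define time-reversible quantile autoregressions in the sense of [13].

**Example 4.2** Let $(Y,X_1,\ldots,X_p)$ follow (F1) for a forest without edges. Then
$$Q_\tau(Y\mid X_1,\ldots,X_p)=q(\tau)\Big(1-\sum_jX_j\Big),\qquad Q_\tau(Y\mid X_j)=q_j(\tau)(1-X_j),$$
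where $q$ and $q_j$ are beta quantile functions. The joint quantile is an affine combination of the marginal ones, with weights $q/q_j$ and intercept $-(p-1)q$. If the forest is a path instead, at most two covariates have nonzero slopes in the joint quantile, however large $p$ is.

**Example 4.3** Let $Y=G_1$, $X_1=G_2$ and $X_2=G_1+G_2+G_3$, which is a case of (F2). Then $Q_\tau(Y\mid X_1,X_2)=q(\tau)(X_2-X_1)$ for a beta quantile function $q$, although $Y$ is independent of $X_1$. No combination of the marginal quantiles recovers the joint quantile.

## 5 An Application

We return to the setting of [8], with response $Y$, covariates $\mathbf X=(X_1,\ldots,X_p)^T$ and exposure $U$. That paper assumes bounded covariates. The next result shows that this rules out the failure in Example 4.3.

**Theorem 5.1** *Fix $u$. Suppose that the law of $(Y,\mathbf X)$ given $U=u$ satisfies (C1)–(C3), and that the covariates are bounded. Then, for every $p$ and $\tau$, the following hold.*

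*(i) Each marginal quantile $Q_\tau(Y\mid X_j,U=u)$ is affine in $X_j$. Its slope is nonzero whenever $X_j$ enters the joint quantile.*

*(ii) There are real weights, depending on $(u,\tau)$, such that*
$$Q_\tau(Y\mid\mathbf X,U=u)=w_0+\sum_{j=1}^pw_j\,Q_\tau(Y\mid X_j,U=u),$$
*and $w_j\ne0$ exactly when $X_j$ enters the joint quantile. This set of covariates does not depend on $\tau$.*

*(iii) Given $U=u$, either $Y$ is independent of $\mathbf X$, or $Y$ is an affine function of a beta variable.*

Thus the linear form of the candidate models and the exactness of their average both follow from compatibility. Part (iii) shows how restrictive compatibility is. The weights here may vary with $u$, whereas [8] takes them to be constant.

## 6 Conclusions

We classified the laws with a finite mean and a positive $C^1$ density on an open convex set whose full conditional quantiles are all linear. One linear quantile regression is a nonparametric model, but a compatible system of them has only finitely many parameters in each dependent block.

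Some cases are not covered. We do not know whether dropping (C1) or (C2) yields densities beyond the heavy-tailed extensions of our families. Nor do we classify the laws for which only the regressions of one fixed response are linear. That class is infinite-dimensional, since it contains every linear location model with independent covariates.

## Appendix

The letter $M$ denotes a finite constant that may change from line to line. Let $D_i$ be the projection of $D$ that omits $x_i$, and let $Q_i(\tau,x_{-i})$ be the affine function in (C3). We use the following elementary fact. For $z,z'\in D_i$, there is a constant $M(z,z')$ such that
$$\phi(z')\le M(z,z')\,\phi(z)\quad\text{for every affine }\phi\ge0\text{ on }D_i.\tag{A.1}$$
It holds because the segment from $z'$ to $z$ extends beyond $z$ inside $D_i$.

**Lemma 6.1** *Assume (C1) and (C3).*

*(i) The map $(z,\tau)\mapsto(z,Q_i(\tau,z))$ is a $C^2$ diffeomorphism of $D_i\times(0,1)$ onto $D$. The density of $X_{-i}$ is positive and $C^1$ on $D_i$, and $Q_i(\cdot,z)$ is the conditional quantile function for every $z\in D_i$.*

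*(ii) Each of $Q_i(0+,\cdot)$ and $Q_i(1-,\cdot)$ is affine or identically infinite, and*
$$D=\{x:\ Q_i(0+,x_{-i})<x_i<Q_i(1-,x_{-i})\text{ for all }i\}.$$

*Proof* For almost every $z$, the conditional quantile function is $C^2$ with positive derivative and agrees with $Q_i(\cdot,z)$ at all rational levels. Call such $z$ good. Affine interpolation from $d$ affinely independent good points shows that the coefficients of $Q_i$ are $C^2$, and that the agreement holds at all levels.

Every $z\in D_i$ is a convex combination of good points. Hence $(z,Q_i(\tau,z))\in D$ and $\partial_\tau Q_i>0$. By (A.1), the limits at $\tau=0$ and $\tau=1$ are finite everywhere or nowhere, and they are affine if finite. They agree almost everywhere with the ends of the sections of $D$, which are convex or concave functions of $z$. So they agree everywhere, and the map is onto.

For good $z$, the product $f(z,Q_i)\,\partial_\tau Q_i$ is free of $\tau$ and equals the marginal density. By continuity this holds for every $z$, and the product is $C^1$ in $z$. This proves (i).

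Let $D'\supset D$ be the polyhedron in (ii). If an open cube in $D'$ meets $D$, then changing one coordinate at a time shows that the cube lies in $D$. Thus $D$ is open and closed in $D'$, and $D=D'$. □

**Proof of Proposition 2.1** Assume that $EX=EY=0$. Let $I$ and $J$ be the projections of $D$ on the two axes, and put $W_i=v_if_i$. Then $W_i$ is positive and $C^2$, satisfies $W_i'(t)=-tf_i(t)$, and tends to zero at both ends of its interval. Moreover, for $x\in I$,
$$\begin{aligned}E\{(1+|X|)\mathbf 1(X>x)\}&\le MW_1(x)\quad\text{if }x\ge0,\\ E\{(1+|X|)\mathbf 1(X<x)\}&\le MW_1(x)\quad\text{if }x\le0,\end{aligned}\tag{A.2}$$
and likewise for $Y$.

By Lemma 6.1, $Y=a(V)+\beta(V)X$ with $V$ uniform and independent of $X$, and $X$ has a similar representation. By (C2), the functions $a,\beta,c,\gamma$ are integrable over $(0,1)$. Below, $K\subset I$ and $K'\subset J$ are compact intervals, and
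$$Z=v_1\beta-v_2\gamma,\qquad N=|Z|.$$

*Step 1: bounds on the slopes.* On $D$ we have $\beta_x=-\beta\beta_y$ and $\beta_y=\beta'(\tau)/\{a'(\tau)+\beta'(\tau)x\}$. The denominator is positive for all $x\in I$, so $|\beta_y|\le1/\operatorname{dist}(x,\partial I)$. In particular, $\beta$ is constant if $I=\mathbb R$, and
$$|\beta(x,y)|\le M(1+|y|)\quad\text{for }x\in K.\tag{A.3}$$
The same statements hold for $\gamma$. Hence $\beta$, $\gamma$ and $Z$ are bounded, with bounded gradients, on $D\cap(K\times K')$.

We claim that
$$\beta\gamma\le1\quad\text{on }D.\tag{A.4}$$
The two lines through $(x,y)$ define affine maps $I\to J$ and $J\to I$. Their compositions have slope $\beta\gamma$ and fix $x$ and $y$, respectively. If $\beta\gamma>1$, iteration gives $I=J=\mathbb R$, so both slopes are constant. Then $E(Y\mid X)=\beta X$ and $E(X\mid Y)=\gamma Y$, and Jensen's inequality gives $|\beta\gamma|\le1$. This contradiction proves (A.4).

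*Step 2: an equation for $Z$.* Define the vector fields
$$\xi_1=v_1(\partial_x+\beta\partial_y),\qquad \xi_2=v_2(\partial_y+\gamma\partial_x).$$
They are tangent to the quantile lines, so $\xi_1\beta=\xi_2\gamma=0$. Call $H$ admissible if it is Lipschitz on $D$ and vanishes outside some $K\times K'$. Integration by parts along each quantile line gives, for admissible $H$,
$$E(\xi_1H)=E(XH),\qquad E(\xi_2H)=E(YH).\tag{A.5}$$
Let $H\in C_c^\infty(I\times J)$. Applying (A.5) to $\xi_2H$ and to $xH$, we get
$$E(\xi_1\xi_2H)=E(X\xi_2H)=E(XYH)-E(v_2\gamma H).$$
Subtracting the symmetric identity gives $E\{(\xi_1\xi_2-\xi_2\xi_1)H\}=E(ZH)$. The commutator is $B_1\partial_x+B_2\partial_y$, where
$$\begin{aligned}B_1&=\xi_1(v_2\gamma)-\xi_2v_1=v_1'Z-\xi_1Z,\\ B_2&=\xi_1v_2-\xi_2(v_1\beta)=v_2'Z-\xi_2Z.\end{aligned}$$
Therefore
$$E(ZH)=E(B_1H_x+B_2H_y).\tag{A.6}$$
By Lipschitz extension and mollification, (A.6) holds for all admissible $H$.

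*Step 3: an inequality for $N$.* This step follows the idea of Kato's inequality ([11]). By (A.4),
$$(v_1\beta+v_2\gamma)^2=Z^2+4v_1v_2\beta\gamma\le\big(N+2\sqrt{v_1v_2}\big)^2.$$
It follows that
$$Z_x\,\xi_1Z+Z_y\,\xi_2Z=v_1Z_x^2+(v_1\beta+v_2\gamma)Z_xZ_y+v_2Z_y^2\ge-N|Z_xZ_y|.$$
Thus $B_1Z_x+B_2Z_y\le MN$ on $D\cap(K\times K')$.

Take nonnegative $g\in C_c^2(I)$ and $h\in C_c^2(J)$. Apply (A.6) to $H=g(x)h(y)\eta_\delta(Z)$, where $\eta_\delta(z)=\max\{-1,\min(1,z/\delta)\}$. The term containing $\eta_\delta'$ is at most $MP(0<N<\delta)$, which tends to zero with $\delta$. In the limit,
$$E(ghN)\le E\{(v_1'N-\xi_1N)g'h+(v_2'N-\xi_2N)gh'\}.$$
Now apply (A.5) to $Ng'h$ and to $Ngh'$. With the notation
$$\mathcal L_ig=v_ig''+(v_i'-t)g'=(v_iW_ig')'/W_i,$$
we obtain
$$E(ghN)\le E(hN\mathcal L_1g)+E(gN\mathcal L_2h)+E\{N(v_1\beta+v_2\gamma)g'h'\}.\tag{A.7}$$

*Step 4: two crossing bounds.* Fix $y$, and let $\tau(x,y)$ be the level of the line through $(x,y)$. Since $|\partial_x\tau|=|\beta|f(y\mid x)$, the integral
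$$T(y)=\int_K|\beta|\,f(y\mid x)\,dx$$
is the measure of the set of levels whose line crosses the height $y$ over $K$. Such a line lies above $y$ on one side of $K$ and below $y$ on the other. Both sides have positive probability. Hence $T(y)\le M\min\{P(Y>y),P(Y<y)\}$, and (A.2) gives
$$(1+|y|)T(y)\le MW_2(y).\tag{A.8}$$

Next fix $x\ge0$. If the line of level $\sigma$ in the second family crosses the abscissa $x$ at the height $y_\sigma$, then
$$W_2(y_\sigma)=\big|E[Y\mathbf 1\{c(\sigma)+\gamma(\sigma)Y>x\}]\big|.$$
The same change of variables therefore gives
$$\int_JW_2(y)|\gamma|\,f(x\mid y)\,dy\le E\{|Y|\mathbf 1(X>x)\}\le MW_1(x).$$
The last step uses $E(|Y|\mid X)\le M(1+|X|)$ and (A.2). For $x\le0$ we use the event $\{X<x\}$ instead. Since also $E(|\beta|\mid X)=E|\beta|$, the function
$$\zeta(x)=E(N\mid X=x)/v_1(x)$$
is bounded on $I$.

*Step 5: removing $h$.* Fix $g$ with support in $K$. Let $\psi$ be smooth and nonincreasing, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Take $h=\psi(\epsilon/W_2)$, and put
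$$\pi(y)=\epsilon\,|(1/W_2)'(y)|\,\mathbf 1\{\epsilon/2\le W_2(y)\le\epsilon\}.$$
As $W_2$ is unimodal, $\int\pi\le2$. Since $(1/W_2)'=y/(v_2W_2)$ and $\psi'\le0$, we have
$$|h'|\le M\pi,\qquad v_2W_2|h'|\le M\epsilon|y|,\qquad W_2\mathcal L_2h\le M\epsilon|y|\pi.$$
By (A.8) and the identity $\gamma y=x-c$,
$$|y|\int_KNf\,dx\le M|y|T(y)+W_2(y)\int_K|x-c|\,f(x\mid y)\,dx\le MW_2(y).$$
Hence $E(gN\mathcal L_2h)\le M\epsilon$.

For the last term of (A.7), use $N|v_1\beta+v_2\gamma|\le v_1^2\beta^2+v_2^2\gamma^2$. By (A.3) and (A.8),
$$E\{\mathbf 1_K(X)\,v_1^2\beta^2|h'|\}\le M\int\pi W_2\,dy\le M\epsilon.$$
Substituting $x=c+\gamma y$ along each line of the second family, we also get
$$E\{\mathbf 1_K(X)\,v_2^2\gamma^2|h'|\}\le M\epsilon\int_0^1\!\!\int_K|x-c(\sigma)|\,dx\,d\sigma\le M\epsilon.$$
Let $\epsilon\to0$ in (A.7). Dominated convergence applies to the other two terms because $\zeta$ is bounded. We obtain
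$$\int g\,\zeta W_1\,dx\le\int\zeta\,(v_1W_1g')'\,dx\quad\text{for all }0\le g\in C_c^2(I).\tag{A.9}$$

*Step 6: conclusion.* Introduce the variable $s$ with $ds=dx/(v_1W_1)$. By (A.9), $\zeta$ agrees almost everywhere with a convex function of $s$ whose second derivative dominates the measure $\zeta W_1\,dx$. We use this version.

Suppose that $\zeta(x_0)>0$. After a reflection if necessary, $\zeta$ is nondecreasing to the right of $x_0$. Since $W_1$ decreases on $x>0$, there is $\delta>0$ such that, for almost all $x$ near the right end of $I$,
$$v_1W_1\zeta'(x)\ge\zeta(x_0)\int_{x_0}^xW_1(t)\,dt\ge\delta\,xW_1(x).$$
Thus $\zeta'\ge\delta x/v_1=-\delta(\log W_1)'$. As $W_1\to0$, this makes $\zeta$ unbounded, a contradiction. Hence $\zeta=0$, and $Z=0$ on $D$ by continuity. □

**Lemma 6.2** *The law (2.4) has marginal densities $f_1,f_2$ and a positive analytic density on $I_1\times I_2$. It satisfies (2.1) and (2.5), with $\beta\gamma<1$. Every line $y=s+tx$ of either family satisfies*
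$$\Gamma(s,t):=\kappa s^2+\lambda_2s-\lambda_1st-\omega t=0,\qquad\omega=1/\theta.\tag{A.10}$$
*This conic is nondegenerate exactly when $\kappa\ne\theta\lambda_1\lambda_2$.*

*Proof* Put $\Delta=1-\theta\kappa ac$. From (2.4),
$$x=c+\frac{\theta a\,v_1(c)}{\Delta},\qquad \kappa x+\lambda_1=\frac{\kappa c+\lambda_1}{\Delta},\qquad \frac{\partial x}{\partial c}=\frac{v_1(x)}{v_1(c)}.$$
For fixed $a$, the map $c\mapsto x$ is an increasing bijection of $\{c\in I_1:\Delta>0\}$ onto $I_1$. By (2.2),
$$\partial_c\log\{(v_1f_1)(c)\,\Delta^{1/\kappa}\}=\frac{m_1-x}{v_1(c)}=\partial_c\log\{(v_1f_1)(x)\}.$$
So, for fixed $a$, the measure $f_1(c)\Delta^{1/\kappa}dc$ is proportional to $f_1(x)\,dx$. Hence $X$ has density $f_1$ and is independent of $A$. By symmetry, $Y$ has density $f_2$ and is independent of $C$.

With $\beta,\gamma$ as in (2.5), direct calculation gives $y=a+\beta x$, $x=c+\gamma y$ and
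$$1-\beta\gamma=\frac{\Delta\{1+\theta\lambda_2c+\theta a(\kappa c+\lambda_1)\}}{(1+\theta\lambda_1a)(1+\theta\lambda_2c)}>0.$$
At fixed $x$, the derivative of $y$ in $a$ is $(1-\beta\gamma)v_2(y)/v_2(a)>0$. Also $y\in I_2$, $y>a$, and $y\to0$ as $a\to0$. So $a\mapsto y$ is an increasing analytic diffeomorphism of $I_2$. This and the symmetric statement give the claims about the density and the quantiles.

Substituting $(s,t)=(a,\beta)$ and $(s,t)=(-c/\gamma,1/\gamma)$ verifies (A.10). The determinant of $\Gamma$ is $\omega(\lambda_1\lambda_2-\kappa\omega)/4$. □

**Proof of Theorem 2.2** Sufficiency follows from Table 1 and Lemma 6.2. For necessity we keep the notation $I$ and $J$.

Suppose that $\beta$ vanishes at a point. By (2.6) so does $\gamma$. The line of the second family through this point is then vertical, and both $\gamma$ and $\beta$ vanish along it. It meets every line of the first family, so $\beta\equiv0$ and the variables are independent. Hence the slopes have no zeros. After reflecting one variable, we may assume $\beta,\gamma>0$.

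If $I=\mathbb R$, then $\beta$ is constant, so $J=\mathbb R$ and $\gamma$ is constant. By (2.6), both Stein kernels are constant, and $X$ and $Y$ are normal. Since $Y-\beta X$ is independent of $X$, the pair is normal. The case $J=\mathbb R$ is the same.

In the remaining case, increasing affine maps send $I$ into $J$ and $J$ into $I$. Reflecting both variables if necessary and translating, we may assume that both intervals have left end 0. Let $m_1,m_2$ be the means. By (2.6),
$$r:=v_1\beta+v_2/\beta=v_2\gamma+v_1/\gamma.$$
Applying $\partial_y+\gamma\partial_x$ to (2.6) gives $v_1\beta_y(1-\beta\gamma)=\gamma(v_2'-\beta v_1')$. Therefore
$$r_y=\frac{v_2'}{\beta}-\frac{v_1\beta_y(1-\beta\gamma)}{\beta\gamma}=v_1'(x),\qquad\text{and similarly}\quad r_x=v_2'(y).$$
Computing the mixed difference of $r$ over small rectangles in two ways shows that $v_1'$ and $v_2'$ are affine with a common slope $2\kappa$.

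The function $v_if_i$ is proportional to $\exp\int(m_i-t)/v_i(t)\,dt$ and tends to zero at the ends of its interval. So $v_i$ vanishes at each finite end. Hence $v_i$, $f_i$, $I=I_1$ and $J=I_2$ have the form given in Section 2.1, and
$$r=2\kappa xy+\lambda_2x+\lambda_1y+\omega$$
for a constant $\omega$. We have $0\le a<y$ on $D$, so $\inf a=0$ and the origin lies in the closure of $D$. As $r>0$, it follows that $\omega\ge0$. With $\Gamma$ as in (A.10), the numbers $\beta\le1/\gamma$ are the two roots in $t$ of
$$v_1(x)t^2-rt+v_2(y)=\Gamma(y-tx,t)=0.\tag{A.11}$$

*Case $\omega>0$.* Equation (A.11) gives (2.5) with $\theta=1/\omega$, and with $a\in I_2$ and $c\in I_1$. So the quantile lines of $f$ are quantile lines of the density $f^*$ of Lemma 6.2. The two families for $f^*$ are transversal on the connected set $I_1\times I_2$, and $D$ is a union of whole lines of each family. Hence $D=I_1\times I_2$. Since the marginals agree, $f/f^*$ is a function of $a$ alone and also of $c$ alone. It is therefore constant, and $f=f^*$. This is a conic law unless $\kappa=\theta\lambda_1\lambda_2$. In that exceptional case $\kappa,\lambda_1,\lambda_2>0$, and $Y/(1+\kappa X/\lambda_1)=A$ is independent of $X$.

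*Case $\omega=0$.* The roots of (A.11) are $y/x$ and $(\kappa y+\lambda_2)/(\kappa x+\lambda_1)$. Their difference is $(\lambda_1y-\lambda_2x)/v_1(x)$. If $\lambda_1=\lambda_2=0$, then $Y/X$ is independent of $X$ and also of $Y$. This gives $m_2=E(Y\mid Y/X)=m_1Y/X$, contrary to (C1). So $(\lambda_1,\lambda_2)\ne(0,0)$. The smaller root is $C^1$ on $D$, so $D$ does not meet the line $\lambda_1y=\lambda_2x$. Exchanging the variables if necessary, we have $\lambda_1y<\lambda_2x$ on $D$. Then $\beta=Y/X$ is independent of $X$, and $\lambda_1m_2<\lambda_2m_1$.

It remains to identify the laws in the case $\omega=0$ and in the exceptional case. There $Y$ is the product of $X$, or of $1+\kappa X/\lambda_1$, with a factor independent of $X$. The logarithm of the first factor has a characteristic function without zeros, since it is a ratio of products of gamma functions. So the marginals determine the joint law. After rescaling, Table 1 supplies a law with the same marginals and the same independence:

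- rows 1, 2 and 3, if $\omega=0$, $\lambda_1>0$, and $\kappa$ is negative, zero and positive, respectively;
- row 5, if $\omega=\lambda_1=0$;
- row 4, in the exceptional case.

In rows 1–3, the shape of $G_2$ is $m_1/\lambda_1-m_2/\lambda_2>0$. □

We now assume (C1)–(C3) in dimension $d\ge3$. An *$(i,j)$-slice* is the conditional law of $(X_i,X_j)$ given a value $z$ of the other coordinates. By Lemma 6.1, almost every slice satisfies (C1)–(C3). On it, the quantile lines of $X_i$ have slope $b_{ij}$ and intercept
$$a^z=a_i+\sum_{k\ne i,j}b_{ik}z_k.$$
Call $i$ and $j$ *neighbors* if $b_{ij}\not\equiv0$. This relation is symmetric by Theorem 2.2.

For neighbors, a slice is a conic law exactly when the functions $1,b_{ij},a^z$ are linearly independent. Since $a^z$ is affine in $z$, this happens for almost every $z$ or for no $z$. We call the pair *curved* in the first case and *flat* in the second.

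**Lemma 6.3** *If $i$ belongs to a flat pair, then $X_i=\mu_i+\sigma_i\varepsilon_i$ as in Corollary 3.2(ii), and $\sigma_i$ has no zero on $D$. In particular, every pair of neighbors containing $i$ is flat.*

*Proof* Let $(i,j)$ be flat. It suffices to show that $1$ and all coefficients of $Q_i$ span a space of dimension two. The law of $\varepsilon_i$ is then read from one slice.

If $b_{ij}$ is not constant, then $a^z\in\operatorname{span}\{1,b_{ij}\}$ for all $z$, as required. If $b_{ij}$ is constant, Theorem 2.2 and Table 1 show that almost every conditional law of $X_i$ is an affine image of a normal or a gamma law. By Lemma 6.1(ii), the same ends of the support are finite for all $x_{-i}$. So all these laws are normal, or all are gamma with the same orientation, say bounded below. For shape $\alpha$, the difference $Q_i(\tau,x_{-i})-Q_i(0+,x_{-i})$ has exact order $\tau^{1/\alpha}$ as $\tau\to0$. By (A.1), $\alpha$ does not depend on $x_{-i}$. □

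**Lemma 6.4** *If $d\ge3$ and the neighbor graph is connected, then every pair of neighbors is flat.*

*Proof* Otherwise, by Lemma 6.3, all pairs of neighbors are curved. All coefficient functions are then analytic in $\tau$, by Lemma 6.2.

Fix neighbors $i,j$ and an interval of levels on which $b=b_{ij}$ has nonzero derivative. On this interval put $h_z=d^2a^z/db^2$, which is affine in $z$. For almost every $z$, the curve $(a^z,b)$ lies on a nondegenerate conic $\Gamma^z=0$. By implicit differentiation, $h_z$ is a nonzero constant times $(\partial_a\Gamma^z)^{-3}$. On the conic, $(\partial_a\Gamma^z)^2$ is the discriminant of $\Gamma^z$ in $a$. Hence
$$h_z^2=R_z(b)^{-3}$$
for a polynomial $R_z$ of degree at most two.

The functions $h_z^2$ span a finite-dimensional space, so all their poles lie in one finite set. Thus there are only finitely many $R_z$, and only finitely many $h_z$, up to constant factors. An affine map whose values lie almost everywhere in finitely many lines has its range in one line. Therefore all coefficients of $Q_i$ lie in $\operatorname{span}\{1,b,a^{z_0}\}$ for one conic slice $z_0$. By analyticity this holds at all levels.

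It follows that the affine functions $x_i-Q_i(\tau,x_{-i})$, $0<\tau<1$, span a three-dimensional space $V_i$ and lie on a nondegenerate quadratic cone $\mathcal K_i\subset V_i$. Evaluation at $x$ is a linear functional on $V_i$. Let $\delta_i(x)$ be the value at this functional of the quadratic form dual to $\mathcal K_i$. Then $\delta_i$ is a quadratic polynomial whose homogenization has rank three. It is irreducible, and it determines $V_i$ and $\mathcal K_i$.

Restriction to almost every $(i,j)$-slice maps each of $V_i$ and $V_j$ bijectively onto the affine functions of the slice. By Lemma 6.2, it maps both cones to the cone of the conic (A.10). So $\delta_i/\delta_j$ is constant on almost every slice, which gives $\delta_j\,\partial_i\delta_i=\delta_i\,\partial_i\delta_j$. Since $\partial_i\delta_i\not\equiv0$, irreducibility shows that $\delta_i$ and $\delta_j$ are proportional. By connectedness, all the cones $\mathcal K_i$ coincide.

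Take $x\in D$ such that, for every pair of neighbors, the slice through $x$ is a conic law. Evaluation at $x$ is not zero on $V_i$, because only one level passes through $x$. So, up to constant factors, at most two elements of the cone vanish at $x$. Two of the $d\ge3$ quantile hyperplanes through $x$ must then coincide, say those of $X_i$ and $X_k$. This gives $b_{ik}b_{ki}=1$ at $x$, contrary to Lemma 6.2. □

**Lemma 6.5** *If the neighbor graph is connected and all its pairs are flat, then $\mathbf X$ is normal or is equivalent to a gamma forest law.*

*Proof* Suppose that one $\varepsilon_i$ is normal. By Theorem 2.2 and connectedness, all of them are normal and all slopes are constant. Then $D=\mathbb R^d$ and $\nabla\log f$ is affine, so $\mathbf X$ is normal.

Otherwise put $\ell_i=x_i-\mu_i$. Up to a factor free of $x_i$, the density has one of four forms:
$$\begin{array}{ll}\text{beta:}&|\ell_i|^{\alpha-1}|\ell_i-\sigma_i|^{\alpha'-1},\\ \text{beta prime:}&|\ell_i|^{\alpha-1}|\ell_i+\sigma_i|^{-\alpha-\alpha'},\\ \text{gamma:}&|\ell_i|^{\alpha-1}\exp(-x_i/\sigma_i),\\ \text{inverse gamma:}&|\ell_i|^{-\alpha-1}\exp(-\sigma_i/\ell_i).\end{array}$$
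Call the zero sets of the factors in absolute value the *walls* of $i$. They are hyperplanes whose equations involve $x_i$. For each wall $H$, choose a defining affine function $L_H$ that is positive on $D$. By Lemma 6.1, $D=\{L_H>0\text{ for all }H\}$.

*Step 1: a wall whose equation involves $x_k$ is a wall of $k$.* Let $H$ be a wall of $i$ that involves $x_k$. Either $H$ contains a facet of $D$, or it is a pole of the rational function $\partial_i\log f$. In the first case, generic points of the facet are ends of $x_k$-sections of $D$, so $H$ is a wall of $k$. In the second case, the identity $\partial_k\partial_i\log f=\partial_i\partial_k\log f$ shows that $\partial_k\log f$ has a pole of the same order on $H$, with the same conclusion.

The order is two only for inverse gamma variables. For all other variables, comparing the coefficients of $L_H^{-2}$ in this identity shows that the exponent $\nu_H$ of $L_H$ is the same for $i$ and $k$.

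*Step 2: the wall graph.* Take the walls as vertices. Each beta or beta prime variable is an edge joining its two walls. Each remaining variable is a half-edge at its only wall.

The linear parts of the $L_H$ have rank $d$. Otherwise $D$ and all $L_H$ would be invariant under translation along some line. So would each $\sigma_i$, because it has no zero on $D$, and hence so would $\nabla\log f$. This is impossible for a probability density.

Each component of the wall graph therefore has at least as many vertices as variables. So it is a tree, a graph with one cycle and no half-edge, or a tree with one half-edge. By Step 1, an inverse gamma variable is the only variable in its component. Write
$$f=\exp(R)\prod_HL_H^{\nu_H}.$$
Then $R$ depends only on the half-edge variables.

On a tree, we can rescale the $L_H$ and choose signs $s_H=\pm1$ so that every full edge cancels in $\sum s_HL_H$. Cut a full edge, and sum $s_HL_H$ over a side that has no half-edge. The result is a nonconstant affine function of that edge variable alone. We call this the *cut identity*.

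*Step 3: a component without a half-edge.* Its variables are independent of all the others, so it is the whole graph, and $R$ is constant. If it has a cycle, the $L_H$ are affine coordinates and $f$ is a product of powers on an orthant. This is not integrable.

So the graph is a tree, and $\sum s_HL_H$ is constant. The constant is not zero, since otherwise $f$ would be homogeneous on a cone. Normalize it to 1. If all signs are positive, $(L_H)$ is a Dirichlet vector, and the cut identity gives (F1).

Otherwise some edge joins two walls of opposite sign. Their defining functions increase together in the edge variable, so this variable is beta prime. One of its two walls then contains no facet of $D$. If there were two positive signs, every wall would contain a facet. Hence exactly one wall $O$ has positive sign, and $L_O=1+\sum_{H\ne O}L_H$. The vector $(L_H)_{H\ne O}$ is inverted Dirichlet, and the cut identity gives (F3).

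*Step 4: every component has a half-edge.* After affine changes, $x_k=L_H$ for each inverse gamma variable $k$. For each gamma variable $i$, we have $x_i=\sum s_HL_H$, summed over its component. Moreover,
$$\partial_iR=-1/\sigma_i,\qquad \partial_kR=\sigma_k/x_k^2.$$
We compare mixed derivatives of $R$.

- For two gamma variables, $\partial_j(1/\sigma_i)=\partial_i(1/\sigma_j)$. The right side is free of $x_j$, so $\sigma_i$ does not involve $x_j$.
- For two inverse gamma variables, $\partial_l\sigma_k/x_k^2=\partial_k\sigma_l/x_l^2$, so both sides vanish.
- For one of each kind, $\partial_k\sigma_i/\sigma_i^2=\partial_i\sigma_k/x_k^2$. Either both sides vanish, or $\sigma_i$ is a multiple of $x_k$.

Thus $R=-\sum_ix_i/\sigma_i-\sum_kc_k/x_k$ up to a constant, where the $c_k$ are constants and each $\sigma_i$ is a constant or a multiple of one $x_k$. The density does not factor, since the neighbor graph is connected. So there is either one gamma component with constant $\sigma_i$, or one inverse gamma variable $x_k$ to which every $\sigma_i$ is proportional.

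The $L_H$ are coordinates on an orthant, so integrability fixes the signs. After rescaling, $f$ is proportional to
$$\prod_HL_H^{\nu_H}\exp(-L_H)\qquad\text{or}\qquad x_k^{\nu}\exp(-1/x_k)\prod_HL_H^{\nu_H}\exp(-L_H/x_k),$$
where the second product omits the wall of $k$. The cut identity gives (F2) or (F4). □

**Proof of Theorem 3.1** Clearly (ii) implies (i). Assume (i). If $d=2$, then (iii) follows from Theorem 2.2. Let $d\ge3$. By Lemma 6.1(ii), $D$ is a product over the components of the neighbor graph. Also $\partial_i\log f$ depends only on the component of $i$. So the components are independent, and each one with at least two variables satisfies (C1)–(C3). Theorem 2.2 treats the components of size two. Lemmas 6.4 and 6.5 treat the larger ones. This proves (iii).

Assume (iii). Normal vectors and conic laws satisfy (ii), so it remains to consider a gamma forest law. Let $x_k$ be the coordinate of node $k$, and let $x_0$ be the extra coordinate in (F4). Put
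$$L_k=x_k-\sum_{l\text{ child of }k}x_l,\qquad s=\sum_{k\text{ root}}x_k,\qquad\bar\alpha=\sum_{k=0}^n\alpha_k.$$
In the four cases, the density is proportional to $\prod_kL_k^{\alpha_k-1}$ times
$$(1-s)^{\alpha_0-1},\qquad\exp(-s),\qquad(1+s)^{-\bar\alpha},\qquad x_0^{-\bar\alpha-1}\exp\{-(1+s)/x_0\},$$
respectively. A coordinate that is not a root appears only in its own $L_k$ and in that of its parent. Its conditional law is thus a fixed beta law between two affine ends. A root has a beta, gamma, beta prime or gamma conditional law in the four cases, and $x_0$ has an inverse gamma one. Each has fixed shapes and affine location and scale. So (C3) holds.

These laws are also closed under deleting a coordinate. If the deleted node has a parent, add its gamma variable to that of the parent and attach its children to the parent. If it is a root, its children become roots, and its gamma variable is added to $G_0$ in (F1) and dropped otherwise. Deleting $x_0$ from (F4) gives (F3). Hence every subvector satisfies (C3), which is (ii). □

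**Proof of Corollary 3.2** By the preceding proof, every subvector satisfies (C1)–(C3). Theorem 2.2, applied to its slices, gives (i). Part (ii) follows from Theorem 3.1(iii) and the conditional laws just computed. □

**Proof of Theorem 5.1** Apply Theorem 3.1 given $U=u$. All marginal quantiles are affine. If $Y$ forms a block alone, take $w_0=Q_\tau(Y\mid U=u)$ and all other weights zero.

Otherwise the block of $Y$ contains a bounded coordinate. It is therefore equivalent to (F1) or to a conic law with $\kappa<0$, which proves (iii). Any two coordinates of such a block are dependent; in (F1), they are supported on a triangle. By Theorem 2.2, every covariate in the block has a nonzero marginal slope at every level. This proves (i).

For a covariate in the block, let $w_j$ be its joint slope divided by its marginal slope. Put $w_j=0$ for the other covariates, and choose $w_0$ to match the intercepts. Together with Corollary 3.2(i), this proves (ii). □

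## References

[1] Ali, A., Kolter, J. Z., Tibshirani, R. J.: The multiple quantile graphical model. *Adv. Neural Inf. Process. Syst.*, 29 (2016)

[2] Arnold, B. C., Castillo, E., Sarabia, J. M.: Conditional Specification of Statistical Models, Springer, New York, 1999

[3] Bar-Lev, S. K., Bshouty, D., Enis, P., et al.: The diagonal multivariate natural exponential families and their classification. *J. Theoret. Probab.*, 7, 883–929 (1994)

[4] Belloni, A., Chen, M., Chernozhukov, V.: Quantile graphical models: prediction and conditional independence with applications to systemic risk. arXiv:1607.00286

[5] Besag, J.: Spatial interaction and the statistical analysis of lattice systems. *J. R. Stat. Soc. Ser. B*, 36, 192–236 (1974)

[6] Darroch, J. N., Ratcliff, D.: A characterization of the Dirichlet distribution. *J. Amer. Statist. Assoc.*, 66, 641–643 (1971)

[7] Geiger, D., Heckerman, D.: A characterization of the Dirichlet distribution through global and local parameter independence. *Ann. Statist.*, 25, 1344–1369 (1997)

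[8] Guo, C. H., Lv, J., Yang, H., Tu, J. W., Tian, C. X.: Semiparametric model averaging for ultrahigh-dimensional conditional quantile prediction. *Acta Math. Sin. (Engl. Ser.)*, 39, 1171–1202 (2023)

[9] Hamza, M., Vallois, P.: On Kummer's distribution of type two and a generalized beta distribution. *Statist. Probab. Lett.*, 118, 60–69 (2016)

[10] Kagan, A. M., Linnik, Yu. V., Rao, C. R.: Characterization Problems in Mathematical Statistics, Wiley, New York, 1973

[11] Kato, T.: Schrödinger operators with singular potentials. *Israel J. Math.*, 13, 135–148 (1972)

[12] Koenker, R.: Quantile Regression, Cambridge University Press, Cambridge, 2005

[13] Koenker, R., Xiao, Z.: Quantile autoregression. *J. Amer. Statist. Assoc.*, 101, 980–990 (2006)

[14] Koudou, A. E., Vallois, P.: Independence properties of the Matsumoto–Yor type. *Bernoulli*, 18, 119–136 (2012)

[15] Letac, G., Wesołowski, J.: An independence property for the product of GIG and gamma laws. *Ann. Probab.*, 28, 1371–1383 (2000)

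[16] Li, D., Linton, O., Lu, Z.: A flexible semiparametric forecasting model for time series. *J. Econometrics*, 187, 345–357 (2015)

[17] Lu, X., Su, L.: Jackknife model averaging for quantile regressions. *J. Econometrics*, 188, 40–58 (2015)

[18] Lu, Y., Sun, W.: Linear type conditional specifications for multivariate count variables. arXiv:2502.20227

[19] Lukacs, E.: A characterization of the gamma distribution. *Ann. Math. Statist.*, 26, 319–324 (1955)

[20] Matsumoto, H., Yor, M.: An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals, Part II: the role of the generalized inverse Gaussian laws. *Nagoya Math. J.*, 162, 65–86 (2001)

[21] Narumi, S.: On the general forms of bivariate frequency distributions which are mathematically possible when regression and variation are subjected to limiting conditions, I, II. *Biometrika*, 15, 77–88, 209–221 (1923)

[22] Stein, C.: Approximate Computation of Expectations, Institute of Mathematical Statistics, Hayward, 1986

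[23] Wang, L., Wu, Y., Li, R.: Quantile regression for analyzing heterogeneity in ultra-high dimension. *J. Amer. Statist. Assoc.*, 107, 214–222 (2012)

[24] Yang, E., Ravikumar, P., Allen, G. I., et al.: Graphical models via univariate exponential family distributions. *J. Mach. Learn. Res.*, 16, 3813–3847 (2015)

[25] Yang, Y., Tokdar, S. T.: Joint estimation of quantile planes over arbitrary predictor spaces. *J. Amer. Statist. Assoc.*, 112, 1107–1120 (2017)
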